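# No Linear Speedup from Error-Compensated 1-bit Momentum in High Dimension: Lower Bounds for All Optimizers with Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

1-bit LAMB communicates error-compensated momentum as signs with one shared scale, and reconstructs gradients from these messages to adapt its learning rates. If the compression errors are bounded by a constant, its convergence rate with $n$ workers and $T$ steps is asymptotically $O(1/\sqrt{nT})$. We ask what any reconstruction and update rule could obtain from the same messages. We fix the momentum factor, smoothness, initial gap and noise level, and start compression from zero momentum. In dimension $d\gtrsim T^2\log(nd)$, every optimizer whose iterates stay within radius $O(T^{1/4})$, which is enough for SGD, has worst-case squared gradient norm $\Omega(1/(\sqrt T\log d))$. This holds for every $n$, even with independent workers and identical Gaussian noise. If the optimizer also receives one worker's uncompressed gradients, then, up to logarithmic factors in the rate and the dimension, ignoring all messages is optimal. With exact gradients and two groups of workers that differ on two coordinates, we show that compression can cost a factor $\sqrt d/\log d$ over a polynomial range of horizons and radii.

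## 1 Introduction

Large-batch training uses many workers to train a large model in few steps. For example, Li et al. (2021) pre-train BERT-Large, which has 340M parameters, on up to 256 GPUs, and the main phase takes 5993 steps. The number of steps is smaller than the square root of the dimension.

Their optimizer, **1-bit LAMB**, has two parts. The communication rule, taken from **1-bit Adam** (Tang et al., 2021), sends the momentum as signs and a single scale, with error compensation. The update rule reconstructs gradients from the compressed momentum and uses them to adjust layerwise learning rates. Their Corollary 1 states the rate

$$
\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T, \tag{1}
$$

where $\sigma$ bounds the gradient noise and $\epsilon$ is an assumed bound on the compression errors. The first term gives linear speedup in $n$.

The assumption leaves open what happens when $d$ is large relative to $T$. Even if $\epsilon$ is large there, a better reconstruction might recover what the workers know. We find that in the worst case it cannot. A few noisy coordinates raise the shared scale, and the other coordinates enter an oscillation that is synchronized across workers. Their signs are then independent of their gradients (Section 3).

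This leads to three lower bounds for optimizers with bounded iterates (Section 4). When $d$ exceeds $T^2$ by a logarithmic factor and the radius is $O(T^{1/4})$, identically distributed workers give at most a polylogarithmic speedup over one uncompressed worker. A version in which the optimizer sees one worker's raw gradients is tight up to logarithms. A third bound uses slightly different local objectives and exact gradients, so increasing the batch size does not avoid it. For update rules that treat coordinates symmetrically, the first and third bounds need no radius restriction and lose no logarithm in the rate. Section 5 describes the instances, and Appendix A contains the proofs.

## 2 Related Work and Background

Error compensation was introduced by Seide et al. (2014). Karimireddy et al. (2019) show that it repairs counterexamples to sign descent. Tang et al. (2019) obtain a rate of the form (1) for two-way compression with bounded errors.

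The closest lower bounds use other compressors. Huang et al. (2022) choose a worst-case compressor from an unbiased or contractive class, and also point out that $\epsilon$ hides compressor-dependent factors. Tyurin (2025) proves limited scalability with identically distributed workers, for zero-respecting algorithms and random sparsification. Smirnova and Kravatskiy (2026) exploit a shared sign magnitude to make a particular variant of Muon diverge. Our bounds concern the sign compressor itself, with every coordinate sent at every step, and allow arbitrary processing of the messages. We know of no earlier bound of this kind.

We borrow the chain function of Carmon et al. (2020), the random-direction argument used there and by Woodworth and Srebro (2016), and the masking noise of Arjevani et al. (2023). Idle oscillations that conceal small inputs are classical in scalar sigma-delta modulation (Candy and Benjamin, 1981). Our main technical step shows that such an oscillation survives data-dependent scales, independent workers, server compression and momentum feedback.

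**The communication rule.** Let $\beta\in[0,1)$ and $\theta=1-\beta$. We use the norm-preserving compressor of 1-bit Adam,
$$\mathcal C(p)=\frac{\|p\|}{\sqrt d}\operatorname{sign}(p),\qquad \operatorname{sign}(0)=1.$$
Index the workers by $1,\dots,n$ and the server by $0$. The compression stage is

$$
\begin{aligned}
p_t^{i}&=\beta m_{t-1}+\theta g_t^{i}+\delta_{t-1}^{i},&\hat m_t^{i}&=\mathcal C(p_t^{i}),&\delta_t^{i}&=p_t^{i}-\hat m_t^{i},\\
p_t^{0}&=\tfrac1n\textstyle\sum_{i=1}^n\hat m_t^{i}+\delta_{t-1}^{0},& m_t&=\mathcal C(p_t^{0}),&\delta_t^{0}&=p_t^{0}-m_t .
\end{aligned}\tag{2}
$$

Here $g_t^i$ is worker $i$'s gradient at $x_t$, and the initial momentum and errors are zero. The *messages* are all $\hat m_t^i$ and $m_t$, with their scales in infinite precision. 1-bit LAMB estimates the gradient's second moment (its "variance") from $(m_t-\beta m_{t-1})/\theta$.

Throughout, $d\ge3$ and $\ell=\log(nd)$. The constants $c,C>0$ depend only on $\beta$ and may change between occurrences.

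## 3 Motivation and Insights

### 3.1 One shared scale makes idle coordinates oscillate

We first explain the mechanism informally. Suppose that unit noise is concentrated on a few coordinates. A message spreads its norm over all $d$ coordinates, so for about $\sqrt d$ steps it removes almost none of this noise from the error. Every worker's scale therefore grows like $\sqrt{t/d}$.

A coordinate with zero gradient must still be sent at this scale, and error compensation makes its sign alternate. A nonzero gradient changes no sign until its running sum reaches order $\sqrt{t/d}$. All workers share this threshold, so averaging does not lower it.

### 3.2 The messages need not determine which layer has the larger variance

**Proposition 1.** Let $d\ge CT^2\ell$. There are disjoint coordinate sets $B,B'$ of equal size at least $cd$, and a Gaussian noise law of total variance at most 1 supported outside them, with the following property. For any $\lambda,\lambda'\in[0,c/\sqrt{dT}]$, the linear objectives with gradients
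$$\lambda\mathbf 1_B+\lambda'\mathbf 1_{B'}\qquad\text{and}\qquad\lambda'\mathbf 1_B+\lambda\mathbf 1_{B'},$$
run with the same noise samples, produce identical messages for $T$ steps with probability at least $0.99$.

The second moments $\lambda^2$ and $\lambda'^2$ can differ by any factor, and yet no reconstruction reliably orders them.

### 3.3 Hiding one block at a time removes the speedup

A smooth function with unit initial gap can force an optimizer to discover $K$ directions in sequence, each with slope about $K^{-1/2}$. Give each direction its own block of about $d/K$ coordinates. Its gradient entries then have size $d^{-1/2}$, so at time $t$ it stays hidden for about $\sqrt t$ steps. The whole sequence takes about $K^2$ steps. This suggests a squared gradient norm of $1/K\approx1/\sqrt T$, whatever the number of workers.

## 4 Lower Bounds for 1-bit LAMB's Communication Rule

**Problem setting.** An optimizer starts at $x_1=0$. It chooses $x_{t+1}$ as any measurable function of a random seed and all messages through step $t$. Its output is $x_{T+1}$. All instances in this section satisfy the following assumption.

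**Assumption 1.**

1. **Smoothness and gap:** $\nabla f$ is 1-Lipschitz and $f(0)-\inf f\le1$.
2. **Sampling:** samples are independent across workers and steps, and the averaged gradient is unbiased for $\nabla f$.
3. **Bounded variance:** $\mathbb E\|g^i(x)-\nabla f(x)\|^2\le1$ for every $i$ and $x$.

For general smoothness $L$, gap $\Delta$ and noise $\sigma$, put $G^2=\min\{L\Delta,\sigma^2\}$. Rescaling multiplies our lower bounds by $G^2$ and all radii by $G/L$.

**Notations and definitions.**

- $\mathcal G_T=\min_{t\le T+1}\|\nabla f(x_t)\|^2$.
- An optimizer is *$R$-bounded*, for $R\ge1$, if always $\|x_t\|\le R$.
- It is *symmetric* if $x_{t,2j-1}=x_{t,2j}$ whenever these two coordinates agree in every earlier message.
- It is *assisted* if it also observes worker 1's uncompressed gradients.

1-bit LAMB is symmetric, under any layerwise learning rate rule, if its layers have even sizes and its frozen variance is constant within each layer.

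Our first result concerns the most favorable kind of noise for averaging.

**Theorem 1.** Consider instances with $g_t^i=\nabla f(x_t)+\xi_t^i$, where the $\xi_t^i$ are i.i.d. centered Gaussian vectors.

(a) If $d\ge C(T^2+R^2T^{3/2})\ell$, then for every $R$-bounded optimizer there is such an instance on which, with probability at least $2/3$,
$$\mathcal G_T\ge\frac{c}{\sqrt T\log d}.$$

(b) If $d\ge CT^2\ell$, there is one such instance on which every symmetric optimizer has $\mathcal G_T\ge c/\sqrt T$ with probability at least $2/3$.

A worker could also use its own raw gradients. The next result covers this, using a general stochastic gradient oracle that need not be the gradient of a sample loss.

**Theorem 2.** If $d\ge C(T^2+R^2T^{3/2})\ell^3$, then for every assisted $R$-bounded optimizer there is an instance with identically distributed workers on which $\mathcal G_T\ge c/(\sqrt T\ell^3)$ with probability at least $2/3$.

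**Corollary 1.** Let $R=24T^{1/4}$ and $d\ge CT^2\ell^3$, and let the workers be identically distributed. The best bound on $\|\nabla f(x_{T+1})\|^2$ that an assisted $R$-bounded optimizer can guarantee with probability $2/3$ lies between $c/(\sqrt T\ell^3)$ and $18/\sqrt T$. The upper bound uses no messages.

In this regime, the other $n-1$ workers improve the worst-case rate by at most a polylogarithmic factor. Finally, we remove sampling noise altogether.

**Theorem 3.** Let $n$ be even. Half of the workers compute exact gradients of $f(x)+\langle e_1-e_2,x\rangle/2$, and the other half those of $f(x)-\langle e_1-e_2,x\rangle/2$.

(a) If $\sqrt d\ge CR^2(1+T/\sqrt d)^2\log d$, then for every $R$-bounded optimizer there is an $f$ for which, with probability at least $2/3$,
$$\mathcal G_T\ge\frac{c}{\log d}\min\Big\{1,\frac{\sqrt d}{T}\Big\}.$$

(b) If $d\ge C$ and $T\le cd^{3/2}$, there is one $f$ for which every symmetric optimizer has $\mathcal G_T\ge c\min\{1,\sqrt d/T\}$.

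On these instances, uncompressed gradient descent has $\mathcal G_T\le2/T$.

## 5 Proposed Instance Design

Fix a sufficiently small $\kappa=\kappa(\beta)>0$. Partition the coordinates into $J,A,Q$, with $|J|,|A|\le\kappa^2d/2$. The objective depends only on $A$, and all gradients vanish on $Q$.

**Sources.** The gradients on $J$ come from one of two sources. Each has a threshold $w_t$, in which $\nu=\kappa\theta/5$.

- The *Gaussian source* has $|J|=M=\lceil C\log(2nT)\rceil$ and i.i.d. gradients $N(0,I/(4M))$. Its threshold is $w_t=\nu\sqrt{t/d}$.
- The *constant source* has $J=\{1,2\}$ and gradients $\pm(1,-1)/2$ as in Theorem 3. Its threshold is $w_t=\nu\min\{t/\sqrt d,1\}$.

**Objective.** The chain function $F:\mathbb R^K\to\mathbb R$ of Carmon et al. (2020) is
$$F(z)=-\Psi(1)\Phi(z_1)+\sum_{k=2}^K\big[\Psi(-z_{k-1})\Phi(-z_k)-\Psi(z_{k-1})\Phi(z_k)\big].$$
Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}dr$, and $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and is zero otherwise. We use these published properties (Arjevani et al., 2023, Lemma 2):

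- $F(0)-\inf F\le12K$, $\nabla F$ is 152-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- If $|z_K|<1$, then $\|\nabla F(z)\|>1$.

The formula also gives the *chain property*: if $|z_l|\le1/2$ for all $l\ge k$, then $\nabla F(z)$ depends only on $z_1,\dots,z_k$ and vanishes after coordinate $k$.

Let $A$ consist of blocks $B_1,\dots,B_K$ of size $b=2\lfloor\kappa^2d/(4K)\rfloor$, each a union of pairs $\{2j-1,2j\}$. The *key* $u_k$ is a unit vector supported on $B_k$ whose entries sum to zero. One choice is $u_k^*=(1,-1,\dots,1,-1)/\sqrt b$. Define

$$
f(x)=152\eta^2F(z(x)),\qquad z_k(x)=\frac{\langle u_k,x\rangle}{152\eta}. \tag{3}
$$

Then $\nabla f=\eta\sum_k(\partial_kF)u_k$ is 1-Lipschitz, the gap is at most $1824\eta^2K$, and $\|\nabla f(x)\|>\eta$ whenever $|z_K(x)|\le1/2$.

## 6 Discussion

**Comparison with the upper bound.** Our results do not contradict (1). With the Gaussian source, each worker's error has norm of order $\sqrt t$, so $\epsilon$ is not a constant. The theorems show that the resulting loss cannot be repaired by changing only the update rule, within the stated classes.

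**The bit budget is not the obstacle.** A random rotation followed by signs and a suitable scale is unbiased with constant relative variance (Vargaftik et al., 2021). Using it in both directions gives an unbiased gradient with second moment $O(\|\nabla f\|^2+1/n)$. SGD then attains $O(1/\sqrt{nT}+1/T)$ in every dimension. By contrast, the per-layer momentum scaling of Li et al. (2021) has no effect when the instance is a single layer.

**Limitations.** The bounds concern the compression stage without the uncompressed warmup. They are worst-case statements, and their constants are too weak to predict a BERT run. We do not cover optimizers that are neither bounded nor symmetric. Only the assisted bound is shown to be tight.

## 7 Conclusion

A single shared scale can make error-compensated signs ignore the useful gradient on all workers at once. For bounded or symmetric optimizers in high dimension, no reconstruction then guarantees linear speedup. Such a guarantee requires a different communication rule or stronger assumptions on the noise.

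## A Appendix: Theoretical Analysis

We begin with the oscillation and its effect on the messages. The theorems and the corollary follow in order.

### A.1 Proof of the oscillating form

Write $s_t^i=\|p_t^i\|/\sqrt d$ for $0\le i\le n$. All coordinates in $Q$ evolve identically, so we write their common value in $p_t^i$ as $(-1)^{t-1}y_t^i$. Bars denote averages over the workers.

**Lemma 1.** Suppose that positive numbers $a_t$ satisfy the following for all $t\le t_0$ and all workers $i$:

- (H1) $(1-\kappa)a_{t-1}\le a_t\le3a_{t-1}$ if $t\ge2$.
- (H2) $\big|\,\|p^i_{t,J}\|/\sqrt d-a_t\big|\le\kappa a_t$ and $\|\delta^0_{t-1,J}\|/\sqrt d\le\kappa a_t$.
- (H3) $|g^i_{t,j}|\le\kappa a_t$ for $j\in A$.

Then for $t\le t_0$, all scales $s_t^0,\dots,s_t^n$ lie in $[a_t/2,2a_t]$. For $2\le t\le t_0$, every worker has $y_t^i>\kappa a_t$.

*Proof.* The constants in $O(\cdot)$ are absolute, and $\kappa$ is small in terms of $\theta$.

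*Reference orbit.* Set $r_1=0$, $\varphi_t=\sqrt{r_t^2+a_t^2}$ and $r_{t+1}=\theta\varphi_t-r_t$. The map $\rho\mapsto\theta\sqrt{1+\rho^2}-\rho$ is decreasing and 1-Lipschitz on $[0,\infty)$. Its value is $\theta$ at $0$ and at least $0.41\theta^3$ at $\theta$. By (H1) and induction,

$$
\theta^3/10\le r_t/a_t\le(1+2\kappa)\theta\qquad(t\ge2). \tag{4}
$$

In particular, $a_t\le\varphi_t\le1.5a_t$. Put $h_t=r_t/\varphi_t$ and $e_t^i=y_t^i-r_t$. Also put $P_t=p_t^0+\bar\delta_t$, with $P_0=0$. Rule (2) gives
$$P_t=P_{t-1}-\theta m_{t-1}+\theta\bar g_t.$$

We prove three claims by induction:

- (a) $|e_t^i|\le\sqrt\kappa\,a_t$ for every worker.
- (b) $|s_t^i-\varphi_t|\le2\sqrt\kappa\,a_t$ for $0\le i\le n$, and $|y_t^0-s_t^0|\le10\kappa a_t$.
- (c) For $j\in A$, every worker has $|\delta^i_{t,j}|\le2a_t$, and $|P_{t,j}|\le5a_t$.

Together with (4), these imply the lemma. Initially $e_1^i=0$, and all state variables at time zero vanish. Assume (a) at time $t$ and, if $t\ge2$, (b) and (c) at time $t-1$.

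*Workers.* Since $\beta\sqrt{1+\theta^2}\le1-\theta/2$, for $j\in A$ we have
$$|p^i_{t,j}|\le|\delta^i_{t-1,j}|+\beta s^0_{t-1}+\kappa a_t\le\big(3-\theta/2+O(\sqrt\kappa)\big)a_t\le(3-\kappa)a_t.$$
Using (H2) and $|J|+|A|\le\kappa^2d$, and then Taylor's formula with (a), we get

$$
s_t^i=\sqrt{(y_t^i)^2+a_t^2}+O(\kappa a_t)=\varphi_t+h_te_t^i+O(\kappa a_t). \tag{5}
$$

This proves (b) for the workers. By (H2), $s_t^i\ge(1-\kappa)a_t$. Hence on $A$,
$$|\delta^i_{t,j}|\le\max\{s_t^i,\ |p^i_{t,j}|-s_t^i\}\le2a_t.$$

*Server.* Let $j\in A$. At $t=1$ we have $|P_{1,j}|\le\kappa a_1$. For $t\ge2$ there are two cases.

- If $|P_{t-1,j}|>2a_{t-1}$, then $m_{t-1,j}$ has the sign of $P_{t-1,j}$. Therefore $|P_{t,j}|\le(5-\theta/2)a_{t-1}+\kappa a_t$.
- Otherwise, $|P_{t,j}|\le4a_{t-1}+\kappa a_t$.

Both bounds are at most $5a_t$, which completes (c).

It follows that $|p^0_{t,j}|\le7a_t$ on $A$. On $J$, the averaged worker message has entries at most $2a_t$, so (H2) gives $\|p^0_{t,J\cup A}\|/\sqrt d\le8\kappa a_t$. On $Q$, every worker sends the sign $(-1)^{t-1}$. Thus
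$$y_t^0=\bar s_t+s_{t-1}^0-y_{t-1}^0=\bar s_t+O(\kappa a_t)\in(0,2a_t].$$
Consequently $|s_t^0-y_t^0|\le8\kappa a_t+\kappa^2y_t^0\le10\kappa a_t$. Averaging (5) now gives

$$
s_t^0=\varphi_t+h_t\bar e_t+O(\kappa a_t), \tag{6}
$$

which completes (b).

*Contraction.* On $Q$, rule (2) reads $y_{t+1}^i=s_t^i-y_t^i-\beta s_t^0$. By (5) and (6),
$$e^i_{t+1}=-(1-h_t)e^i_t-\beta h_t\bar e_t+O(\kappa a_t).$$
Therefore
$$\max_i|e^i_{t+1}|\le(1-\theta h_t)\max_i|e_t^i|+O(\kappa a_t).$$
For $t=1$ the first term is zero. For $t\ge2$, (4) gives $h_t\ge\theta^3/15$. In both cases the right side is at most $(1-\kappa)\sqrt\kappa\,a_t\le\sqrt\kappa\,a_{t+1}$. This proves (a) at time $t+1$. ∎

Write $S_t^i=\sum_{r\le t}g_r^i$. Call a gradient history of length at most $T$ *admissible* if it follows the source on $J$, vanishes on $Q$, and has $|g^i_{t,j}|\le w_t$ on $A$. For the constant source, we also require all workers to have the same gradients on $A$. Call $B\subseteq A$ *quiet* if $g^i_{1,j}\ge0$ and $|S^i_{t,j}|\le w_t$ for all $j\in B$, all workers and all steps of the history.

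**Lemma 2.** Use the Gaussian source with $d\ge CT^2\ell$, or the constant source with $d\ge C$. There is an event, determined by the source alone, on which the following hold for all admissible histories. It has probability at least $0.99$ for the Gaussian source and probability 1 for the constant source.

1. Every message has the same entries on a quiet set as on $Q$.
2. Suppose two histories agree outside a set $B$ that is quiet in both. If they have the same $\sum_{j\in B}S^i_{t,j}$ and $\sum_{j\in B}(S^i_{t,j})^2$ for all $i,t$, then they produce identical messages.

*Proof.* Summing (2) gives

$$
p_t^i=\theta S_t^i+\sum_{r<t}(\beta m_r-\hat m_r^i),\qquad
\delta^0_{t-1}=\sum_{r<t}\Big(\tfrac1n\sum_i\hat m_r^i-m_r\Big). \tag{7}
$$

For each source we verify (H1)–(H3) at step $t$, using the conclusion of Lemma 1 only at earlier steps.

*Gaussian source.* By chi-square concentration and the choice of $M$, with probability at least $0.99$,
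$$\big|2\|S^i_{t,J}\|/\sqrt t-1\big|\le\kappa/2\qquad\text{for all }i\le n,\ t\le T.$$
Take $a_t=(\theta/2)\sqrt{t/d}$. Then (H1) holds, and $w_t\le\kappa a_t$ gives (H3). Each sum over $r$ in (7) has entries at most $4Ta_t$ in absolute value. Its norm on $J$ is therefore at most $4T\sqrt M\,a_t\le\kappa\sqrt d\,a_t/2$. This proves (H2).

*Constant source.* Inductively, the workers' vectors $p_t^i$ agree outside $J$, and on $J$ they equal
$$(E_t+H_t,\ E_t-H_t)\quad\text{or}\quad(E_t-H_t,\ E_t+H_t),\qquad |E_t|<H_t.$$
The workers therefore have a common scale $s_t$, and their messages cancel on $J$. The server's two coordinates in $J$ evolve identically. By (7), $H_1=\theta/2$, $E_1=0$, and
$$H_{t+1}=H_t+\theta/2-s_t,\qquad E_{t+1}=-\beta\delta^0_{t,1}.$$

Take $a_t=H_t\sqrt{2/d}$. Since $s_t\le2a_t$,
$$(1-3/\sqrt d)H_t+\theta/2\le H_{t+1}\le H_t+\theta/2.$$
This gives (H1). Summing the geometric series gives $a_t\ge(\theta/5)\min\{t/\sqrt d,1\}$, so $w_t\le\kappa a_t$ and (H3) holds.

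The server receives zero on $J$, so inductively
$$|\delta^0_{t,1}|=\big||\delta^0_{t-1,1}|-s_t^0\big|\le2a_t.$$
Hence $|E_{t+1}|\le2a_t=O(H_{t+1}/\sqrt d)$. For large $d$, this gives both $|E_{t+1}|<H_{t+1}$ and (H2) at step $t+1$.

*Messages.* Let $j$ be quiet, and suppose its earlier message entries equal those on $Q$. By (7),

$$
p^i_{t,j}=(-1)^{t-1}y_t^i+\theta S^i_{t,j}. \tag{8}
$$

At $t=1$ this is nonnegative. For $t\ge2$, Lemma 1 gives $y_t^i>w_t$, so its sign is $(-1)^{t-1}$. The server then has the same input and error on $j$ as on $Q$. This proves part 1.

For part 2, suppose the messages agree before step $t$. By (7), the two versions of $p_t^i$ agree outside $B$, and in particular they have the same $y_t^i$. On $B$ they have the same signs, and by (8) the same squared norm. The worker messages therefore agree, and so do the server messages. ∎

**Proof of Proposition 1.** Use the Gaussian source and split $A$ into two equal sets $B,B'$ of size $\lfloor\kappa^2d/4\rfloor$. If $0\le\lambda,\lambda'\le\nu/\sqrt{dT}$, both histories are admissible and $A$ is quiet. They differ by a permutation of $A$, so Lemma 2 applies. ∎

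### A.2 Proof of Theorem 1

We need the following standard fact about random directions.

**Lemma 3.** Let $u$ be uniform on the unit sphere of an $N$-dimensional space. Let $v_1,\dots,v_D$ have norm at most $R$, where each $v_s$ is determined by the earlier values $\langle u,v_r\rangle$, $r<s$. With probability at least $1-\alpha$,
$$\max_s\langle u,v_s\rangle^2\le CR^2\,\frac{D+\log(1/\alpha)}{N}.$$

*Proof.* The claim is trivial unless $D+\log(1/\alpha)\le N/C$. Orthonormalize the $v_s$ in order, adding an arbitrary new direction when one is dependent. Given the coordinates of $u$ revealed so far, its remainder is uniform on a sphere in their orthogonal complement. Thus the $D$ revealed coordinates have the same law as $D$ fixed coordinates. Their squared norm is distributed as $\sum_{j\le D}Z_j^2/\sum_{j\le N}Z_j^2$ for standard Gaussian $Z_j$. Chi-square tail bounds finish the proof. ∎

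Use the Gaussian source and the objective (3), with $K=\lceil\sqrt{T+1}\rceil$. *Stage $k$* consists of the steps $(k-1)^2<t\le k^2$. Stage 1 is the single query $x_1=0$, and no stage is longer than $D=2K$. At step $t$, the current stage has lasted at most $2\sqrt t$ steps.

Let $\Gamma$ bound the gradient entries on $A$. We will arrange that $\Gamma\le w_1/2$. Since $w_t=w_1\sqrt t$, the history is then admissible, and:

> $(*)$ If $k\ge2$ and $B_k$ has zero gradient before stage $k$, then $B_k$ is quiet through the end of stage $k$.

**Part (b).** Take $u_k=u_k^*$ and $\eta^2=c/K$. For small $c$, the gap is at most 1 and $\Gamma=23\eta/\sqrt b\le w_1/2$.

Work on the event of Lemma 2. We claim that $z_l(x_t)=0$ whenever $t$ is in stage $k$ and $l\ge k$. This is true at $t=1$. If it holds before step $t$, the chain property shows that each block had zero gradient before its own stage. By $(*)$, the blocks $B_l$ with $l\ge k$ are quiet through step $t-1$. Lemma 2 and symmetry make the two entries of $x_t$ in each of their pairs equal, which proves the claim. Hence $z_K(x_t)=0$ for all $t\le T+1$, and $\mathcal G_T\ge\eta^2$.

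**Part (a).** Draw the keys independently and uniformly from their $(b-1)$-dimensional zero-sum spaces, subject to unit norm. By Lemma 3 with one vector and a union bound, with probability at least $0.99$ all keys satisfy $\|u_k\|_\infty\le C\sqrt{\log d/b}$. Take $\eta^2=c/(K\log d)$, with $c$ small enough that the gap is at most 1 and $\Gamma\le w_1/2$ on this event.

Condition on the optimizer's seed and the source. We define a *simulated run* that uses little information about the current key. At step $t$ of stage $k$, it proceeds as follows.

1. Compute $z_1(x_t),\dots,z_k(x_t)$. If $|z_k(x_t)|>1/2$, stop and set all later queries to zero.
2. Otherwise, record the coefficients $\eta\nabla F(z_1,\dots,z_k,0,\dots,0)$.
3. Form the gradient history through step $t$ from the source and the recorded coefficients. Use the true keys $u_1,\dots,u_{k-1}$, but use $u_k^*$ in place of $u_k$. In stage 1, use the true $u_1$.
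4. Give the optimizer the step-$t$ messages that (2) produces from this history.

Simulated queries before stage $l$ are independent of $u_l$. Given the earlier keys, queries during stage $l$ depend on $u_l$ only through its inner products with earlier queries of that stage. For each $l$, apply Lemma 3 to each earlier query separately and to the sequence of queries in stage $l$, after projecting onto the space of $u_l$. Suppose that

$$
d\eta^2\ge CR^2K\big(D+\log(2KT)\big). \tag{9}
$$

A union bound over at most $K(T+2)$ events then shows that, with probability at least $0.99$,

$$
|z_l(x_t)|\le1/2\quad\text{for every }t\le T+1\text{ in stage }k\text{ and every }l\ge k. \tag{10}
$$

Here (9) follows from $d\ge CR^2T^{3/2}\ell$.

Now suppose that (10), the bound on the keys and the event of Lemma 2 all hold. We show by induction that the real and simulated runs coincide. If their queries agree through step $t$, then (10) and the chain property show that the recorded coefficients are the real ones. In stage 1 the histories are identical. In stage $k\ge2$ they differ only by replacing $u_k$ with $u_k^*$, and $B_k$ is quiet in both by $(*)$.

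On $B_k$, the two running sums are the same multiple of $u_k$ and of $u_k^*$. Both vectors have sum zero and norm one. By Lemma 2 the messages agree, and hence so do the next queries.

Thus $\mathcal G_T\ge\eta^2$ with probability at least $0.97$. Averaging over the keys gives a fixed instance with the required property. ∎

### A.3 Proof of Theorem 2

Use the Gaussian source and random keys, with $K=\lceil3\sqrt{T+1}\rceil$ and $\eta^2=c/(K\ell^3)$. On the event that bounds the keys, the entries of $\nabla f$ are at most $\Gamma\le c'w_1/\ell$, where $c'$ can be made as small as we wish.

*Oracle.* If $|z_K(x)|\le1/2$, let $k(x)$ be the least $k$ with $|z_l(x)|\le1/2$ for all $l\ge k$. Each worker draws a fresh uniform $\zeta_t^i\in[0,1]$ and multiplies the coefficient of $u_{k(x)}$ in its gradient by
$$100k(x)\cdot\mathbf 1\{\zeta_t^i\le1/(100k(x))\}.$$
If $|z_K(x)|>1/2$, no coefficient is changed. This oracle is unbiased, and its variance is at most $1/4+100K(23\eta)^2\le1$.

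*Stages.* Say that worker $i$ has a *hit* at step $t$ of stage $k$ if $\zeta_t^i\le1/(100k)$. Stage $k$ now ends after $k$ steps or at worker 1's first hit, whichever comes first. The schedule depends only on worker 1's uniform variables.

The stages are shortened independently, each with probability at most $0.01$. The probability that at least half of the first $k$ are shortened is at most $2^k(0.01)^{k/2}=5^{-k}$. With probability at least $3/4$, this happens for no $k$, and the first $k$ stages always last at least $k^2/8$ steps. Then step $T+1$ is in a stage of index at most $K$. Moreover, each step $t$ of stage $k$ satisfies
$$t\ge(k-1)^2/8+1\ge k^2/9.$$

Worker 1 has at most one hit per stage. Any other worker has $r$ or more hits in a given stage with probability at most $0.01^r$. So with probability at least $0.99$, every worker has at most $C\ell$ hits in each of the first $K$ stages.

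*Simulation.* Condition also on all $\zeta_t^i$. Run the simulation of Section A.2 with the workers' multiplied coefficients, and give the optimizer worker 1's gradient formed with the true keys.

During stage $k$, the coefficient of $u_k$ is nonzero only at a hit. Worker 1's gradient therefore involves the vector $u_k$ only after the last query of that stage. The dependence of the queries on the keys is thus as before, and (10) holds with probability at least $0.99$. Here $D=K$, and (9) follows from $d\ge CR^2T^{3/2}\ell^3$.

At step $t$ of stage $k$, every gradient entry on $A$ is at most $100k\Gamma$ in absolute value. Every running sum on $B_k$ is at most $100k\Gamma\cdot C\ell$. Since $k\le3\sqrt t$, both are at most $w_t$ for small $c'$. So the histories are admissible and $(*)$ holds.

The real and simulated runs coincide by the same induction as before. The total failure probability is at most $1/4+4(0.01)<1/3$. Averaging over the keys completes the proof. ∎

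### A.4 Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, run SGD on worker 1's gradients with step size $T^{-1/2}$. The descent inequality gives
$$\mathbb E\sum_{t\le T}\|\nabla f(x_t)\|^2\le3\sqrt T.$$
Applying Cauchy–Schwarz to the gradients and Doob's inequality to the noise gives
$$\mathbb E\max_t\|x_t\|\le\sqrt3\,T^{1/4}+2\le4T^{1/4}.$$

By Markov's inequality, the run leaves the ball of radius $24T^{1/4}$ with probability at most $1/6$. A uniformly chosen iterate has squared gradient norm above $18/\sqrt T$ with probability at most $1/6$. Output that iterate, and freeze the run if it is about to leave the ball. ∎

### A.5 Proof of Theorem 3

Use the constant source, with $D=\lfloor\sqrt d\rfloor$ and $K=1+\lceil T/D\rceil$. Stage 1 has one step, and every later stage has $D$ steps. The hypotheses of either part ensure $b\ge2$. All workers have the same gradients on $A$.

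If $\Gamma\le w_1/2$, the running sum on the current block at step $t$ is at most $\min\{t,D\}\Gamma\le w_t$. Hence $(*)$ holds, and both arguments of Section A.2 apply with this schedule.

For part (b), take $\eta^2=c/K$. For part (a), take $\eta^2=c/(K\log d)$, so that (9) follows from $\sqrt d\ge CR^2K^2\log d$. Since $K\le C(1+T/\sqrt d)$, the bound $\mathcal G_T\ge\eta^2$ gives both claims. ∎
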